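# Minimax Complexity and Fast Rates for Adversarial Imitation Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (NeurIPS 2024) proved that adversarial imitation learning with general function approximation reaches imitation gap $\varepsilon$ from $\widetilde O(H^2L_{\mathcal R}/\varepsilon^2)$ demonstrations and $\widetilde O(H^4dL/\varepsilon^2)$ episodes of interaction. Here $d$ is the generalized eluder coefficient, $L_{\mathcal R}$ is the metric entropy of the reward class, and $L$ also includes that of the value class. We determine the minimax complexity of their model for convex reward classes. Under the same assumptions, we reduce the interaction complexity to $\widetilde O(H^3dL/\varepsilon^2)$ and prove that both complexities are then optimal up to logarithms. We also show that neither Bellman completeness nor reward convexity can simply be deleted.

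We then show how to pass the $\varepsilon^{-2}$ barrier. If the value class realizes the Q-function of every policy, $\widetilde O(H^4L/\varepsilon)$ demonstrations give expected gap $\varepsilon$. This needs no Bellman completeness, no eluder condition and no interaction. The value class may be nonconvex, and the expert may be stochastic and suboptimal.

## 1 Introduction

Imitation learning (IL) seeks a good policy when expert trajectories are available but rewards are not. Adversarial imitation learning (AIL) treats the task as a game. One player looks for a reward that separates the expert from the learner, and the other tries to close the gap. Its statistical cost is measured by the number $N$ of demonstrations and the number $K$ of episodes played by the learner.

Xu et al. [1] bounded both quantities for general reward and value classes with their algorithm OPT-AIL. To our knowledge, their bounds are still the best under their assumptions. Three questions remain, the last two of which they raise themselves:

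1. Are the bounds tight?
2. Can Bellman completeness be removed?
3. Does the $1/\varepsilon$ expert sample complexity of tabular problems extend to general function approximation?

**Table 1.** Complexities up to logarithmic factors, for convex reward classes. Assumptions 1–4 are those of [1], and Assumption 5 is all-policy realizability. The last row concerns the expected gap.

| Assumptions | Result | Demonstrations $N$ | Interactions $K$ |
|---|---|---|---|
| 1–4 | OPT-AIL [1] | $H^2L_{\mathcal R}/\varepsilon^2$ | $H^4dL/\varepsilon^2$ |
| 1–4 | **Theorem 1** | $H^2L_{\mathcal R}/\varepsilon^2$ | $H^3dL/\varepsilon^2$ |
| 1–4 | **Theorem 2** (lower bound) | $H^2L_{\mathcal R}/\varepsilon^2$, for any $K$ | $H^3dL/\varepsilon^2$, for any $N$ |
| 1 and 5 | **Theorem 3** | $H^4L/\varepsilon$ | $0$ |

**Contribution.** First, we sharpen the main theorem of [1] without adding an assumption. Theorem 1 saves a factor $H$ in interactions. It also measures entropy at a radius proportional to $\varepsilon$ instead of $\varepsilon^2$.

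Second, Theorem 2 gives matching lower bounds for all algorithms, even when the expert is deterministic and optimal. Thus the assumptions of [1] do not permit a $1/\varepsilon$ rate. The theorem also shows that deleting completeness can make the interaction complexity exponential in $H$.

Third, we answer questions 2 and 3 positively after one change to the model: realizability is required for all policies, instead of optimal ones only. Theorem 3 then attains the rate $1/\varepsilon$ and dispenses with both completeness and exploration.

## 2 Related Works

**Adversarial Imitation Learning.** Li et al. [2] prove variance-dependent bounds when a class of transition models is given. Their worst-case rate is $\varepsilon^{-2}$. Interaction lower bounds appear in [2] for model classes and in [3] for linear MDPs, but neither gives the product $H^3dL$. Zhou et al. [4] obtain $1/\varepsilon$ rates for a regularized saddle-point gap, and point out that these do not directly transfer to the imitation gap.

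For the imitation gap itself, $1/\varepsilon$ rates are known for tabular MDPs [5, 6], for deterministic experts from a known policy class [7], and for optimal experts in contextual bandits [8]. The work closest to Theorem 3 is that of Moulin et al. [9] on offline IL under $Q^\pi$-realizability. They obtain expected gap $\varepsilon$ from order $\varepsilon^{-2}$ samples for linear classes and order $\varepsilon^{-4}$ for general ones. They need realizability only for certain softmax policies and use no reward class. Viano et al. [10] allow queries to the expert. They also prove that reward realizability alone is insufficient, a conclusion related to our Theorem 2(d).

**General Function Approximation in Reinforcement Learning.** Algorithm 1 is OPT-AIL run on finite covers. Its objective comes from [11], its complexity measure from [12], and the concentration argument from [13]. The gain in Theorem 1 comes from a more careful use of these tools. Completeness is traded for density-ratio realizability in [14]. Our lower bounds borrow waiting states from [15], large state spaces that hide transition structure from [16, 17], and a geometrically fading signal from [18]. Lemma 6 adapts the coverability argument of [19].

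**Online and Transductive Learning.** Algorithm 2 builds its policy backward in time, as in [20]. It uses the multiplicative update of [21], linearized aggregation in the spirit of [22], and von Neumann winners [23]. The use of multiplicative weights to compete with a demonstrator follows [24, 8]. Inserting the test point into a transductive problem goes back to [25]. Suffix averaging with forward and reverse martingales is due to [26].

## 3 Preliminaries

**Markov Decision Process.** An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, initial state $s_1$, transitions $P_h$ and rewards $r_h^{\rm true}\in[0,1]$. We take $\mathcal S$ and $\mathcal A$ finite to avoid measurability issues. No upper bound depends on their sizes.

For a policy $\pi$ and a reward $r$, let $V_r^\pi$ be the expected return, and let $Q^\pi_{h,r}$ and $V^\pi_{h,r}$ be the value functions at step $h$. The optimal Q-function is $Q^{\star,r}$. We write $f(s,p)=\sum_ap(a|s)f(s,a)$ and
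$$\mathcal T_h^rf(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot|s,a)}\max_{a'}f(s',a').$$

**Imitation Learning.** The learner receives $N$ independent trajectories of an expert $\pi^{\rm E}$ and may play $K$ episodes. It never observes rewards. It outputs a policy or a mixture of policies $\pi$, whose *imitation gap* is $V^{\pi^{\rm E}}-V^\pi$ under $r^{\rm true}$.

**General Function Approximation.** The learner knows classes $\mathcal R=\prod_h\mathcal R_h$ and $\mathcal Q=\prod_h\mathcal Q_h$, with ranges $[0,1]$ and $[0,H]$. We set $\mathcal Q_{H+1}=\{0\}$. Fix smallest sup-norm $\rho$-covers $\mathcal R_h^\rho\subseteq\mathcal R_h$ and $\mathcal Q_h^\rho\subseteq\mathcal Q_h$, and put
$$L_{\mathcal R}(\rho)=\max_h\log|\mathcal R^\rho_h|,\qquad L(\rho)=L_{\mathcal R}(\rho)+\max_h\log|\mathcal Q^\rho_h|.$$
The squared Bellman error under $\pi$ is $\mathcal E(Q,r;\pi)=\sum_h\mathbb E_\pi[(Q_h-\mathcal T^r_hQ_{h+1})^2(s_h,a_h)]$.

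**Assumption 1 (Reward realizability).** $r^{\rm true}\in\mathcal R$.

**Assumption 2 (Value realizability).** $Q^{\star,r}\in\mathcal Q$ for all $r\in\mathcal R$.

**Assumption 3 (Bellman completeness).** $\mathcal T_h^r\mathcal Q_{h+1}\subseteq\mathcal Q_h$ for all $h$ and $r\in\mathcal R$.

**Assumption 4 (Generalized eluder coefficient).** We are given an upper bound on $d_{\rm GEC}(\varepsilon')$. This is the least $d$ such that, for all $r^1,\dots,r^K\in\mathcal R$, all $Q^1,\dots,Q^K\in\mathcal Q$ with greedy policies $\pi^k$, and all $\mu>0$,
$$\sum_{k=1}^K\big(Q_1^k(s_1,\pi^k)-V^{\pi^k}_{r^k}\big)\le\frac\mu2\sum_{k=1}^K\sum_{i<k}\mathcal E(Q^k,r^k;\pi^i)+\frac d{2\mu}+\sqrt{dHK}+\varepsilon'HK.$$

Throughout, $O(\cdot)$ hides only absolute constants.

## 4 Minimax Complexity of Adversarial Imitation Learning

### 4.1 A Sharper Analysis of OPT-AIL

Let $\widehat V^{\rm E}_r$ be the average return of the demonstrations under $r$. Episode $k$ gives the reward player the loss $\ell^k(r)=\sum_hr_h(s_h^k,a_h^k)-\widehat V_r^{\rm E}$.

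> **Algorithm 1 (OPT-AIL on covers).** For $k=1,\dots,K$:
>
> 1. Obtain $r^k\in\mathcal R$ from an online learner that has seen $\ell^1,\dots,\ell^{k-1}$. Round it to a nearest $\tilde r^k\in\prod_h\mathcal R_h^\rho$.
> 2. Define $J_h(g,f)=\sum_{i<k}\big((g-\tilde r_h^k)(s_h^i,a_h^i)-\max_af(s^i_{h+1},a)\big)^2$ and
> $$\mathrm{BE}^k(Q)=\sum_h\Big(J_h(Q_h,Q_{h+1})-\min_{g\in\mathcal Q_h^\rho}J_h(g,Q_{h+1})\Big).$$
> 3. Let $Q^k$ minimize $\mathrm{BE}^k(Q)-\lambda\max_aQ_1(s_1,a)$ over $\prod_h\mathcal Q^\rho_h$, within error $\varepsilon^Q_{\rm opt}$.
> 4. Play a greedy policy $\pi^k$ of $Q^k$ for one episode.
>
> Output the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$.

As in [1], the reward optimization error is $\varepsilon^r_{\rm opt}=K^{-1}\sup_{r\in\mathcal R}\sum_k(\ell^k(r^k)-\ell^k(r))$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $\varepsilon,\delta\in(0,1]$ and $d\ge\max\{1,d_{\rm GEC}(\varepsilon/H)\}$. Run Algorithm 1 with $\rho=\varepsilon/(H+\sqrt{Hd})$ and $\lambda=\varepsilon K/d$. If*
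$$N\ge\frac{H^2\big(L_{\mathcal R}(\varepsilon/H)+\log(8H/\delta)\big)}{\varepsilon^2},\qquad K\ge\frac{H^3d\,\big(L(\rho)+\log(8H/\delta)\big)}{\varepsilon^2},$$
*then with probability at least $1-\delta$,*
$$V^{\pi^{\rm E}}-V^{\bar\pi}\le O(\varepsilon)+\varepsilon^r_{\rm opt}+\varepsilon^Q_{\rm opt}/\lambda.$$
*If $\mathcal R$ is convex, exponential weights ensures $\varepsilon^r_{\rm opt}\le O(\varepsilon)$.*

The proof is in Appendix A.1. The larger covering radius matters for rich classes. If the entropies grow as $\rho^{-p}$ and $d$ is fixed, both bounds of [1] scale as $\varepsilon^{-2-2p}$, whereas ours scale as $\varepsilon^{-2-p}$.

### 4.2 Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N,K,m\ge1$, $A\ge2$ and $H\ge8$ be integers, and let $\varepsilon\in(0,1/32]$. In each case below there are classes $\mathcal R,\mathcal Q$ and a finite family of instances with deterministic optimal experts. Every learner with $N$ demonstrations and $K$ episodes suffers the stated expected gap on some member of the family.*

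*(a) **Interactions.** Assumptions 1–4 hold with $|\mathcal R|=1$, $L\le m\log A$ and $d_{\rm GEC}(0)\le2A(1+\log K)$. If $K\le cH^3Am/\varepsilon^2$, the gap is at least $2\varepsilon$.*

*(b) **Demonstrations.** Assumptions 1–4 hold with $\mathcal R$ convex, $L(\rho)=O(m\log(H/\rho))$ for $\rho\le1$, and $d_{\rm GEC}(0)\le4H(H+\log K)$. If $N\le cH^2m/\varepsilon^2$, the gap is at least $2\varepsilon$.*

*(c) **Completeness.** Assumptions 1, 2 and 4 hold with $|\mathcal R|=1$, $L\le H$ and $d_{\rm GEC}(0)\le64H(1+\log K)$. If $K+1\le2^H/(8H)$, the gap is at least $1/4$.*

*(d) **Convexity.** With horizon $3$, Assumptions 1–4 hold with $|\mathcal R|=|\mathcal Q|=2$ and $d_{\rm GEC}(0)\le4(1+\log K)$. The gap is at least $1/8$.*

*In (a) and (b), the gap also exceeds $\varepsilon$ with probability at least $1/32$.*

The proof is in Appendix A.2. Parts (a) and (b) match Theorem 1 up to logarithms, and each holds however large the other budget is.

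Part (d) explains why we assume convex rewards. For a nonconvex class, it may be impossible to drive $\varepsilon^r_{\rm opt}$ to zero, here or in [1]. Regret bounds for randomized online learners do not contradict this, because $\ell^k$ depends on the realized $r^k$.

## 5 Transductive Adversarial Imitation Learning

In the hard instances, the expert chooses between regions that have equal optimal value. No function in $\mathcal Q$ records this choice. The next assumption removes that obstruction, and it replaces all of Assumptions 2–4.

**Assumption 5 (All-policy realizability).** $Q^\pi_{h,r}\in\mathcal Q_h$ for every Markov policy $\pi$, every $r\in\mathcal R$ and every $h$.

This holds for the usual classes in tabular and linear MDPs, and whenever $\mathcal Q$ is closed under all policy-evaluation backups. It is stronger than Assumption 2, but asks nothing about the backups of other members of $\mathcal Q$.

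### 5.1 The Algorithm

An unbiased estimate of the expert's value has error of order $N^{-1/2}$, but this error costs nothing in expectation. It therefore suffices to find a policy that reaches the *estimated* value, up to order $1/N$, under every plausible value function. We make this feasible by subtracting a learned control variate. We also keep the policy on actions where value estimates are accurate, so that errors do not grow exponentially across steps.

Divide all rewards and values by $H$, so that values lie in $[0,1]$. Set
$$n=\Big\lfloor\frac N{6H}\Big\rfloor,\quad\gamma=\frac1H,\quad\beta=\frac{L(\rho)+\log(N/\delta)}n+\frac\rho H,\quad\Gamma(\alpha)=(1+\gamma)\alpha+\frac{C_0\beta}\gamma.$$
Here $\Gamma^j$ denotes the $j$-fold iterate, and $C_0,C_1$ are absolute constants fixed in the proof.

Each step $h$ receives its own $6n$ demonstrations and uses only their step-$h$ transitions. These form four batches of size $n$ and a fifth of size $2n$. Let $\widehat{\mathsf E}_j$ be the average over batch $j$. *Multiplicative weights with rate $\eta$ and gains $X_t$* means $w_1\equiv1$ and $w_{t+1}(j)=w_t(j)(1+\eta X_t(j))$.

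> **Algorithm 2 (Transductive AIL).** Set $\mathcal V_{H+1}=\{0\}$ and $\alpha_{H+1}=0$. For $h=H,\dots,1$:
>
> **1. Regression (batch 1).** For each $(r,v)\in\mathcal R_h^\rho\times\mathcal V_{h+1}$, put $y_t=\min\{1,r(s_t,a_t)+v(s'_t)\}$. Run multiplicative weights on $\mathcal Q_h^\rho$ with rate $\gamma/8$ and gains
> $$X_t(f)=\big(y_t-c_t(s_t,a_t)\big)\,(f-c_t)(s_t,a_t),$$
> where $c_t$ is the $w_t$-weighted mean of $\mathcal Q_h^\rho$. Call $n^{-1}\sum_tc_t$ the *center* of $(r,v)$.
>
> **2. Screening (batch 2).** For $f\in\mathcal Q_h^\rho$, let $c_f$ be a center minimizing $\widehat{\mathsf E}_2(f-c)^2$. Let $\mathcal F$ consist of those $f$ for which this minimum is at most $\Gamma^2(\alpha_{h+1})$. If there are none, keep an arbitrary one. Put
> $$\mathcal G=\big\{(b-b')^2:\ b,b'\in\mathcal Q_h^\rho\cup\{c_f:f\in\mathcal F\}\big\}.$$
>
> **3. Reference rule (batch 3).** With $\psi(x)=x|x|$, consider the antisymmetric kernels
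> $$k(s,a,a')=\psi\big(f(s,a)-f(s,a')\big)\ \ (f\in\mathcal Q_h^\rho),\qquad k(s,a,a')=g(s,a')-g(s,a)\ \ (g\in\mathcal G).$$
> Run multiplicative weights on them with rate $1/4$ and gains $X_t(k)=k(s_t,a_t,p_t)$. Here $p_t$ is a decision rule with $\sum_kw_t(k)k(s,a,p_t)\le0$ for all $s,a$. It exists because an antisymmetric matrix game has value zero. Put $\pi^\circ=n^{-1}\sum_tp_t$.
>
> **4. Matching (batches 4 and 5).** For a multiset of states $\{x_1,\dots,x_t\}$, let $p[x_1,\dots,x_t]$ be a decision rule that minimizes $\xi$ subject to
> $$\frac1t\sum_i\big(f(x_i,p)-f(x_i,\pi^\circ)\big)\ge\widehat{\mathsf E}_4\big[f(s,a)-f(s,\pi^\circ)\big]-\xi\quad(f\in\mathcal F),\tag{1}$$
> $$\frac1t\sum_ig(x_i,p)\le(1+\gamma/4)\,\widehat{\mathsf E}_4g+C_1\beta/\gamma\quad(g\in\mathcal G).\tag{2}$$
> Break ties independently of the order of the states, and use $\pi^\circ$ if this linear program is infeasible. With $x_1,\dots,x_{2n}$ the states of batch 5, define
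> $$\pi_h(\cdot|s)=\frac1n\sum_{t=n+1}^{2n}p[x_1,\dots,x_{t-1},s](\cdot|s).$$
>
> **5. Update.** Set $\mathcal V_h=\{c_f(\cdot,\pi_h):f\in\mathcal F\}$ and $\alpha_h=\Gamma^4(\alpha_{h+1})$.
>
> Output $\pi=(\pi_1,\dots,\pi_H)$.

### 5.2 Theoretical Guarantee

**Theorem 3.** *Suppose Assumptions 1 and 5 hold and $\mathcal R$ is convex. Let the expert be arbitrary, and let $N\ge6H$ and $\rho,\delta\in(0,1]$. There is a random variable $W$ with $\mathbb EW=0$ and $\mathbb Ee^{tW}\le e^{O(t^2H^4/N)}$ for all real $t$, such that with probability at least $1-\delta$ the output of Algorithm 2 satisfies*
$$V^{\pi^{\rm E}}-V^\pi\le O\Big(\frac{H^4(L(\rho)+\log(N/\delta))}N+H^2\rho\Big)+W.$$
*With $\delta=1/N$,*
$$\mathbb E\big[V^{\pi^{\rm E}}-V^\pi\big]\le O\Big(\frac{H^4(L(\rho)+\log N)}N+H^2\rho\Big).$$

The proof is in Appendix A.3. Taking $\rho=\varepsilon/H^2$ gives expected gap at most $O(\varepsilon)$ with $N=\widetilde O(H^4L/\varepsilon)$ and $K=0$. When both sets of assumptions hold, this bound on the total number of trajectories is smaller than that of [1] by a factor of order $d/\varepsilon$.

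For a high-probability guarantee, $N=\widetilde O(H^4L/\varepsilon+H^4\log(1/\delta)/\varepsilon^2)$ suffices. The complexity of the classes then multiplies only $1/\varepsilon$. For stochastic experts, some $\varepsilon^{-2}$ term is unavoidable in such a guarantee [7].

The result has limitations. Assumption 5 does not follow from Assumptions 2–4, although Theorem 2 shows that some additional condition is necessary. The number of demonstrations depends on the value class as well as the reward class. The algorithm enumerates covers, so we make no claim of computational efficiency.

## 6 Conclusions

For convex reward classes, the model of [1] has minimax expert sample complexity $\widetilde\Theta(H^2L_{\mathcal R}/\varepsilon^2)$ and minimax interaction complexity $\widetilde\Theta(H^3dL/\varepsilon^2)$. Under all-policy realizability, the rate $1/\varepsilon$ is attainable in expectation without completeness or interaction. We do not know the optimal power of $H$ in that setting. In particular, Theorem 3 does not reach the factor $H^{3/2}$ that interaction makes possible in tabular MDPs [6].

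## References

[1] T. Xu, Z. Zhang, R. Chen, Y. Sun, Y. Yu. Provably and practically efficient adversarial imitation learning with general function approximation. NeurIPS 2024.

[2] S. Li, D. Zhou, W. Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. ICLR 2026.

[3] A. Moulin, G. Neu, L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. arXiv:2502.13900.

[4] H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

[5] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS 2020.

[6] T. Xu, Z. Li, Y. Yu, Z.-Q. Luo. Provably efficient adversarial imitation learning with unknown transitions. UAI 2023.

[7] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.

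[8] N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.

[9] A. Moulin, G. Neu, L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. NeurIPS 2025.

[10] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.

[11] Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. NeurIPS 2023.

[12] H. Zhong et al. A posterior sampling framework for interactive decision making. arXiv:2211.01962.

[13] C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS 2021.

[14] P. Amortila, D. Foster, N. Jiang, A. Sekhari, T. Xie. Harnessing density ratios for online reinforcement learning. arXiv:2401.09681.

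[15] O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT 2021.

[16] D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT 2022.

[17] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT 2024.

[18] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT 2021.

[19] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR 2023.

[20] J. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS 2003.

[21] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

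[22] O. Wintenberger. Optimal learning with Bernstein online aggregation. Machine Learning, 2017.

[23] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT 2015.

[24] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS 2007.

[25] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.

[26] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. arXiv:2304.09167.

## A Omitted Proof

Lemmas 4–6 are stated and proved in Appendix A.7.

### A.1 Proof of Theorem 1

Let $G_k(r)=V_r^{\pi^{\rm E}}-V_r^{\pi^k}$. Following [1], split the gap into the reward error $K^{-1}\sum_k(G_k(r^{\rm true})-G_k(r^k))$ and the policy error $K^{-1}\sum_kG_k(r^k)$.

**Reward error.** Apply Hoeffding's inequality to an $(\varepsilon/H)$-cover of each $\mathcal R_h$. With probability at least $1-\delta/4$, this gives $\sup_r|\widehat V_r^{\rm E}-V_r^{\pi^{\rm E}}|\le3\varepsilon$.

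Both $r^k$ and $\pi^k$ are determined before episode $k$. By Azuma's inequality, replacing $V^{\pi^k}_{r^k}-V^{\pi^k}_{r^{\rm true}}$ by its value on that episode changes the average by $O(H\sqrt{\log(8/\delta)/K})=O(\varepsilon)$, with probability at least $1-\delta/4$. After these replacements, the reward error becomes $K^{-1}\sum_k(\ell^k(r^k)-\ell^k(r^{\rm true}))\le\varepsilon^r_{\rm opt}$.

**Policy error.** Fix $h$ and $(g,f,r_h)\in\mathcal Q_h^\rho\times\mathcal Q^\rho_{h+1}\times\mathcal R_h^\rho$. Let $q=\mathcal T_h^rf$, which lies in $\mathcal Q_h$ by completeness. Put $z_i=(s_h^i,a_h^i)$, $y_i=r_h(z_i)+\max_af(s^i_{h+1},a)$ and
$$Z_i(g)=(g(z_i)-y_i)^2-(q(z_i)-y_i)^2.$$
Given the earlier episodes, $Z_i(g)$ has mean $e_i(g)=\mathbb E_{\pi^i}(g-q)^2$ and second moment at most $16H^2e_i(g)$. Also $|Z_i(g)|\le4H^2$.

Apply Lemma 4 with $\eta=1/(32H^2)$ and take a union bound over $h$ and the triples $(g,f,r_h)$. With probability at least $1-\delta/4$, for all of these and all $k$,
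$$\Big|\sum_{i<k}\big(Z_i(g)-e_i(g)\big)\Big|\le\frac12\sum_{i<k}e_i(g)+b,\qquad b=32H^2\big(2L(\rho)+\log(8H/\delta)\big).$$
Some $g$ in the cover is $\rho$-close to $q$. Hence $\min_g\sum_{i<k}Z_i(g)$ lies in $[-b,\frac32K\rho^2+b]$, and so
$$\mathrm{BE}^k(Q^k)\ge\frac12\sum_{i<k}\mathcal E(Q^k,\tilde r^k;\pi^i)-H\big(\tfrac32K\rho^2+2b\big).$$
Let $Q^\circ$ be the rounding of $Q^{\star,\tilde r^k}$ to the covers. Its Bellman errors are at most $2\rho$ pointwise, so $\mathrm{BE}^k(Q^\circ)\le H(6K\rho^2+2b)$. Comparing $Q^k$ with $Q^\circ$ in the objective yields
$$V^{\pi^{\rm E}}_{\tilde r^k}-Q_1^k(s_1,\pi^k)\le\rho+\frac1\lambda\Big(8HK\rho^2+4Hb+\varepsilon^Q_{\rm opt}-\frac12\sum_{i<k}\mathcal E(Q^k,\tilde r^k;\pi^i)\Big).$$
Sum over $k$ and add Assumption 4 with $\mu=1/\lambda$. The squared Bellman errors cancel. Passing from $\tilde r^k$ to $r^k$ costs at most $2H\rho$. The policy error is therefore at most
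$$(2H+1)\rho+\frac{8Hd\rho^2}\varepsilon+\frac{4Hbd}{\varepsilon K}+\frac{3\varepsilon}2+\sqrt{\frac{dH}K}+\frac{\varepsilon^Q_{\rm opt}}\lambda=O(\varepsilon)+\frac{\varepsilon^Q_{\rm opt}}\lambda.$$

**Convex rewards.** The loss $\ell^k$ is a sum over $h$ of linear losses with values in $[-1,1]$. Run exponential weights on each $\mathcal R_h^\rho$ and play the weighted mean, which belongs to $\mathcal R_h$. The standard regret bound $\sqrt{2K\log|\mathcal R_h^\rho|}$ holds for every loss sequence. Thus $\varepsilon^r_{\rm opt}\le H\sqrt{2L(\rho)/K}+2H\rho=O(\varepsilon)$. ∎

### A.2 Proof of Theorem 2

All four constructions are layered. At step $h$, a state outside layer $h$ moves to a zero-reward sink, and all functions vanish on such states and on the sink. Unspecified rewards are zero.

From $s_1$, every action leads to a uniform state $x$ of a finite set $X$. A secret map $\sigma:X\to\mathcal A$ defines a *gate* at step 2. The action $\sigma(x)$ *passes* the gate, and every other action *misses* it. The expert passes. At every other step of its trajectory it plays one fixed action, and off its trajectories it acts optimally.

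We draw all secrets independently and uniformly, and bound the average gap from below. The output is evaluated on one extra *test episode*. The set $X$ is chosen last, and $o(1)$ refers to $|X|\to\infty$.

To bound $d_{\rm GEC}$ we use Lemma 6 and the telescoping identity, valid for $\pi$ greedy for $Q$,
$$Q_1(s_1,\pi)-V_r^\pi=\sum_h\mathbb E_\pi\big[(Q_h-\mathcal T^r_hQ_{h+1})(s_h,a_h)\big].\tag{3}$$
Suppose every Bellman error is constant on each of some disjoint *cells* of triples $(h,s,a)$, and vanishes elsewhere. Then Lemma 6 applies with $p_j(\pi)$ the probability of visiting cell $j$ and $e_j$ the absolute error on that cell.

**Proof of (a).** Let $\mathcal A=[A]$, $H'=\lfloor H/2\rfloor$, $\kappa=32\varepsilon$ and $\Delta=\kappa/H'\le1/4$. There are two absorbing states, good and bad. The good state pays $1$ in each of the last $H'$ steps.

Passing the gate leads to good with probability $1/2+\Delta$, and otherwise to bad. Missing it leads to a uniform context $z=(j,i)\in J\times[m]$, where $J=\{3,\dots,H-H'\}$ and $|J|\ge H/4$. The context stays in place until step $j$. There, action $a$ leads to good with probability $1/2+\Delta\mathbf 1\{a=\theta_z\}$, and otherwise to bad. The arms $\theta_z$ are secret.

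For $h\in J$, let $\mathcal Q_h$ consist of the functions that equal $H'(1/2+\Delta\mathbf 1\{a=\vartheta_i\})$ on the contexts $(h,i)$, for some $\vartheta\in[A]^m$, and equal $Q_h^\star$ elsewhere. For other $h$, let $\mathcal Q_h=\{Q_h^\star\}$. These classes do not depend on the secrets.

Every member of $\mathcal Q_{h+1}$ has the same maximum over actions as $Q^\star_{h+1}$, so its backup is $Q_h^\star$. Thus Assumptions 1–3 hold. The cells are the pairs $(z,a)$ at the decision step of $z$. Each has probability at most $1/(m|J|)$ and error at most $\kappa\le1$. Lemma 6 gives $d_{\rm GEC}(0)\le2A(1+\log K)$.

Let $\hat a_z$ be the arm that the output would play in context $z$ during the test episode. Fix all secrets except $\theta_z$. Let $\mathbb P_a$ be the law of the data when $\theta_z=a$, and $\mathbb P_0$ the law when every arm at $z$ succeeds with probability $1/2$. The demonstrations have the same law in all these cases.

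If $n_a$ counts the plays of arm $a$ at $z$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta^2\mathbb E_0n_a$ and $\sum_a\mathbb E_0n_a\le K/(m|J|)$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb P_a(\hat a_z=a)\le\frac1A+\sqrt{\frac{2\Delta^2K}{Am|J|}}\le\frac34$$
whenever $K\le Am|J|/(32\Delta^2)$. This condition holds if $c$ is small enough.

With probability $1-o(1)$, the test state $x$ is absent from the data. In that case $\sigma(x)$ is uniform and independent of $\theta$ and of the learner's choices. So the test episode misses the gate and plays a wrong arm with probability at least $\frac12(\frac14-o(1))\ge\frac1{16}$. This event costs $\kappa$, so the expected gap is at least $\kappa/16=2\varepsilon$.

Finally, the gap lies in $[0,\kappa]$. On an instance where its mean is at least $2\varepsilon$, it exceeds $\varepsilon$ with probability at least $\varepsilon/\kappa=1/32$.

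**Proof of (b).** Use $32(K+1)$ actions. Give half of them the sign $b(a)=1$ and the others $b(a)=-1$. Let $\kappa=32\varepsilon$ and $\Delta=\kappa/(H-3)$, and let $\theta\in\{\pm1\}^m$ be secret.

Passing the gate leads to $(\mathrm{pass},i)$ and missing it leads to $(\mathrm{miss},i)$, with $i$ uniform in $[m]$. Action $a$ then leads to an absorbing state $(i,z)$ with $z\in\{\pm1\}$, where
$$\mathbb Ez=\Delta\theta_ib(a)\ \text{ from }(\mathrm{pass},i),\qquad\mathbb Ez=\Delta b(a)\ \text{ from }(\mathrm{miss},i).$$
For $h\ge4$, let $\mathcal R_h=\{(i,z)\mapsto(1+\vartheta_iz)/2:\vartheta\in[-1,1]^m\}$. The true reward has $\vartheta=\theta$. The expert's fixed action has sign $1$, which is optimal. The only way to lose value is to choose the wrong sign at step 3, and this costs $\kappa$.

The value classes are as follows.

- For $h\ge4$, $\mathcal Q_h$ consists of all functions of $(i,z)$ with values in $[0,H-h+1]$.
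- $\mathcal Q_3$ consists of all functions of the state and $b(a)$, with values in $[0,H-3]$, that have equal maxima at $(\mathrm{pass},i)$ and $(\mathrm{miss},i)$ for each $i$.
- $\mathcal Q_1$ and $\mathcal Q_2$ consist of the constants in $[0,H-3]$.

The states $(\mathrm{pass},i)$ and $(\mathrm{miss},i)$ offer the same two transition laws. Hence completeness holds, and realizability follows by backward induction. Each class has at most $4m$ bounded coordinates, which gives the entropy bound.

Take one cell at each of steps 1 and 2, one for each state and sign at step 3, and one for each state at every later step. Their maximal probabilities sum to at most $2+4+2(H-3)=2H$. Lemma 6 with $B=H$ gives the stated coefficient.

Consider an auxiliary experiment in which all $K+1$ episodes of the learner are forced to miss the gate. It can be coupled with the real experiment unless the learner plays $\sigma(x)$. That event has probability at most $1/32+o(1)$.

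In the auxiliary experiment, only the demonstrations carry information about $\theta$. The two laws obtained by flipping $\theta_i$ have KL divergence
$$\frac Nm\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{4N\Delta^2}m.$$
If $N\le m/(8\Delta^2)$, their total variation distance is at most $1/2$. The test episode then chooses the wrong sign with probability at least $1/4$. In the real experiment this probability is still at least $1/16$, and we conclude as in (a).

**Proof of (c).** Let $\mathcal A=[2^H]$. The secrets are $\sigma$, an action $\theta$, and maps $\omega_h:X\to\{0,1\}^{\mathcal A}$. The absorbing good state pays $1$ at step $H$ only. Passing the gate leads to good or bad with equal probability. Missing it leads to a uniform state $(u,y)\in\{0,1\}^{\mathcal A}\times X$.

At steps $3\le h\le H-1$, action $a$ changes $u$ to $u'$ as follows.

- For $g\ne\theta$, $u'_g=u_g\,\omega_h(y)_g$.
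- If $a=\theta$, then $u'_\theta=u_\theta$. Otherwise $u'_\theta$ is $u_\theta$ times a fresh fair bit.

For $h<H-1$, the next state is $(u',y')$ with $y'$ fresh and uniform. For $h=H-1$, it is good if $u'_\theta=1$ and bad otherwise. We keep only the instances in which $\Pr_y(\omega_h(y)_g=0)\ge1/4$ for all $h,g$. This discards prior mass $o(1)$.

Define $f_g((u,y),a)=u_g(1+\mathbf 1\{a=g\})/2$, with $f_g=1$ on good and $f_g=0$ on bad. Let $\mathcal Q_h=\{f_g:g\in\mathcal A\}$ for $3\le h\le H-1$. Let $\mathcal Q_1=\mathcal Q_2=\{1/2\}$ and $\mathcal Q_H=\{r_H^{\rm true}\}$. At steps $3,\dots,H-1$ we have $Q_h^\star=f_\theta$. Thus realizability holds and the expert is optimal.

We next bound $d_{\rm GEC}$. Bellman errors vanish at steps $1$, $2$ and $H$, and on good and bad. At another step, write $Q_h=f_g$ and $Q_{h+1}=f_{g'}$, taking $g'=\theta$ when $h=H-1$. If $g=g'=\theta$, the error is zero. Otherwise the error is at most $u_g$, and it is at least $1/2$ on the event
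$$\{u_g=1,\ \omega_h(y)_{g'}=0\}\ \text{ if }g'\ne\theta,\qquad\{u_g=1,\ u_\theta=0\}\ \text{ if }g'=\theta\ne g.$$
Under any policy $\pi$, this event has probability at least $\Pr_\pi(u_g=1)/4$. In the first case, this holds because $y$ is fresh. In the second, coordinate $\theta$ starts at zero with probability $1/2$, independently of the whole path of coordinate $g$. So the mean squared error at step $h$ is at least $\Pr_\pi(u_g=1)/16$.

For $g\ne\theta$, we have $\Pr_\pi(u_g=1)=\Pr_\pi(\mathrm{miss})\,m_{h,g}$ for a number $m_{h,g}\le1$ that does not depend on $\pi$. By (3), Lemma 6 therefore applies with two indices per step:
$$(p,e)=\Big(16\Pr\nolimits_\pi(\mathrm{miss}),\ \frac{m_{h,g}\mathbf 1\{g\ne\theta\}}{16}\Big),\qquad(p,e)=\Big(16\Pr\nolimits_\pi(u_\theta=1),\ \frac{\mathbf 1\{g=\theta\ne g'\}}{16}\Big).$$
Taking $C=32H$ and $B=1$ gives the stated coefficient.

Finally, consider an auxiliary experiment in which each learner episode misses the gate, every coordinate is multiplied by a fresh fair bit at every step, and the last state is bad. The learner's observations are then independent of $\theta$. The two experiments can be coupled unless one of the following occurs: a tag $y$ repeats, the learner plays $\sigma(x)$ at the gate, it plays $\theta$ at a step in $\{3,\dots,H-1\}$, or coordinate $\theta$ survives to the end. These events have total probability at most
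$$(K+1)\,\frac{1+(H-3)+4}{2^H}+o(1)\le\frac14.$$
The learner's expected value is thus at most $1/4$, while the expert's value is $1/2$.

**Proof of (d).** Let $\mathcal A=\{\pm1\}$. Passing the gate leads to a state called safe, and missing it leads to a state called fork. Put $r^\pm(\mathrm{safe},a)=1$ and $r^\pm(\mathrm{fork},a)=\mathbf 1\{a=\pm1\}$. Let $\mathcal R_3=\mathcal Q_3=\{r^+,r^-\}$ and $\mathcal Q_1=\mathcal Q_2=\{1\}$. Assumptions 1–3 hold, and Lemma 6 applies with the two cells $(\mathrm{fork},a)$.

The data are independent of which reward is true. The test episode reaches fork with probability at least $1/2-o(1)$ and then errs with probability $1/2$. The expected gap is at least $1/8$. ∎

### A.3 Proof of Theorem 3

We work with normalized values, so the covers have radius $\bar\rho=\rho/H\le\min\{1,\beta\}$. From the recursion for $\alpha_h$,
$$\alpha_h\le4H(1+\gamma)^{4H}C_0\beta/\gamma=O(\beta/\gamma^2).\tag{4}$$

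Fix $h$ and condition on the batches of later steps. This fixes $\pi_{h+1},\dots,\pi_H$. The set
$$\mathcal U=\{Q^\pi_{h,r}:r\in\mathcal R\}$$
is contained in $\mathcal Q_h$ by Assumption 5. It is convex, because $Q^\pi_{h,r}$ is linear in $r$. For $u\in\mathcal U$, let $[u]$ be a nearest element of $\mathcal Q_h^\rho$. Put $f^*=[Q^\pi_{h,r^{\rm true}}]$.

Let $\mathsf E$ denote expectation over a fresh step-$h$ expert transition $(s,a,s')$, with the data held fixed. Write $\|f\|^2=\mathsf Ef(s,a)^2$. For a state function at step $h+1$, the norm is taken under the law of $s'$. Once $\pi^\circ$ is defined, we append an independent action $a^\circ\sim\pi^\circ(\cdot|s)$ and put
$$Df=f(s,a^\circ)-f(s,a).$$
Empirical averages integrate out $a^\circ$ exactly.

We maintain the following invariant, which is trivial at step $H+1$.

> $(\mathrm I_h)$: Every $v\in\mathcal V_h$ satisfies $\|v-V^\pi_{h,r}\|^2\le\alpha_h$ for some $r\in\mathcal R$. At least one $v\in\mathcal V_h$ satisfies this for $r=r^{\rm true}$.

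Each probability in the next three lemmas is conditional on all previously used batches.

**Lemma 1 (Candidates).** *Suppose $(\mathrm I_{h+1})$ holds. With probability at least $1-\delta/(3H)$, we have $f^*\in\mathcal F$, and each $f\in\mathcal F$ has some $u_f\in\mathcal U$ with*
$$\|f-c_f\|^2\le\Gamma^3(\alpha_{h+1}),\qquad\|c_f-[u_f]\|^2\le\Gamma(\alpha_{h+1}).$$

**Lemma 2 (Reference rule).** *With probability at least $1-\delta/(3H)$, all $f\in\mathcal Q_h^\rho$ and $g\in\mathcal G$ satisfy*
$$\mathsf E(Df)^2\le4\,\mathsf E(Df)_+^2+O(\beta),\qquad\mathsf Eg(s,a^\circ)\le3\,\mathsf Eg(s,a)+O(\beta).$$

**Lemma 3 (Matching).** *There is a variable $W_h$ with $|W_h|\le6$, determined by the batches of steps $h,\dots,H$. Given the batches of later steps, it has mean zero and satisfies $\mathbb Ee^{tW_h}\le e^{O(t^2/n)}$ for all $t$. If the conclusions of Lemmas 1 and 2 hold, then with probability at least $1-\delta/(3H)$,*
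$$\mathsf Eg(s,\pi_h)\le(1+\gamma)\,\mathsf Eg(s,a)+O(\beta/\gamma)\qquad(g\in\mathcal G),\tag{5}$$
$$\mathsf E\big[f^*(s,a)-f^*(s,\pi_h)\big]\le W_h+O(\beta/\gamma).\tag{6}$$
*The constant in (5) does not depend on $C_0$.*

We fix $C_1$ in the proof of Lemma 3 and then choose $C_0$ large enough.

To verify $(\mathrm I_h)$, let $(f,u)$ be either $(f,u_f)$ with $f\in\mathcal F$, or $(f^*,Q^\pi_{h,r^{\rm true}})$. In both cases, Lemma 1 gives $\|c_f-[u]\|^2\le\Gamma^3(\alpha_{h+1})$. Moreover $(c_f-[u])^2\in\mathcal G$. Jensen's inequality and (5) give
$$\mathsf E\big(c_f(s,\pi_h)-u(s,\pi_h)\big)^2\le(1+\gamma)\Gamma^3(\alpha_{h+1})+O(\beta/\gamma)+2\bar\rho\le\alpha_h.$$
This is $(\mathrm I_h)$. By backward induction, (6) holds at every step with probability at least $1-\delta$.

The performance difference identity reads
$$V^{\pi^{\rm E}}-V^\pi=\sum_h\mathbb E_{\pi^{\rm E}}\big[Q^\pi_{h,r^{\rm true}}(s_h,a_h)-Q^\pi_{h,r^{\rm true}}(s_h,\pi_h)\big].$$
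Insert (6), paying $2\bar\rho$ per step for rounding, and multiply by $H$ to undo the normalization. The gap is at most $O(H^3\beta)+W$, where $W=H\sum_hW_h$. Successive conditioning gives $\mathbb EW=0$ and $\mathbb Ee^{tW}\le e^{O(t^2H^3/n)}$. Since $n\ge N/(12H)$, the first claim follows.

On the failure event, the gap minus $W$ is at most $7H^2$. Taking $\delta=1/N$ proves the bound in expectation. ∎

### A.4 Proof of Lemma 1

We first record a consequence of Lemma 4. Fix $\zeta\in(0,1/4]$ and a family of $(Ne^{L(\rho)})^{O(1)}$ functions $\varphi$ bounded by $4$, chosen before a batch is drawn. Except with probability $\delta/(100H)$, the average $\widehat{\mathsf E}$ over any prefix of length at least $n$ satisfies
$$|\widehat{\mathsf E}\varphi-\mathsf E\varphi|\le\zeta\,\mathsf E\varphi^2+O(\beta/\zeta).\tag{7}$$
Integrating out $a^\circ$ only decreases the second moment, so $\varphi$ may depend on $a^\circ$. For $\varphi$ with values in $[0,1]$, it follows that
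$$\widehat{\mathsf E}\varphi\le(1+\zeta)\mathsf E\varphi+O(\beta/\zeta),\qquad\mathsf E\varphi\le(1+2\zeta)\widehat{\mathsf E}\varphi+O(\beta/\zeta).\tag{8}$$

Fix a pair $(r,v)$ with center $c$, and let $q(s,a)=\mathsf E[y\mid s,a]$. The regression gains lie in $[-1,1]$ and have weighted sum zero. Their conditional moments satisfy
$$\mathbb E_{t-1}X_t(f)=\langle q-c_t,f-c_t\rangle\ge\tfrac12\|f-c_t\|^2-\tfrac12\|f-q\|^2,\qquad\mathbb E_{t-1}X_t(f)^2\le\|f-c_t\|^2.$$
Apply Lemma 5 with rate $\gamma/8$, and use Jensen's inequality and $(1-\gamma/2)^{-1}\le1+\gamma$. Except with probability $\delta/(100H)$, for all pairs and all $f\in\mathcal Q_h^\rho$,
$$\|f-c\|^2\le(1+\gamma)\|f-q\|^2+O(\beta/\gamma).\tag{9}$$
This step does not require $q\in\mathcal Q_h$.

Say that $r'\in\mathcal R$ *fits* $(r,v)$ if $\|r'_h-r\|_\infty\le\bar\rho$ and $\|v-V^\pi_{h+1,r'}\|^2\le\alpha_{h+1}$. By $(\mathrm I_{h+1})$ and the product form of $\mathcal R$, every pair is fitted by some $r'$. Also $r^{\rm true}$ fits some pair.

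Suppose $r'$ fits $(r,v)$. Since $r'_h+V^\pi_{h+1,r'}\le1$, clipping the label cannot increase its distance from this quantity. Jensen's inequality gives $\|q-Q^\pi_{h,r'}\|^2\le\alpha_{h+1}+O(\bar\rho)$. For large $C_0$, (9) then yields
$$\|c-[Q^\pi_{h,r'}]\|^2\le\Gamma(\alpha_{h+1}).$$
This supplies $u_f$ for every $f$. It also shows that some center is within squared distance $\Gamma(\alpha_{h+1})$ of $f^*$.

Finally, apply (8) on batch 2, with $\zeta=\gamma/4$, to all functions $(f-c)^2$. Each of $\|f-c\|^2$ and $\widehat{\mathsf E}_2(f-c)^2$ is at most $\Gamma$ of the other. Hence $f^*$ passes the screening, and every $f$ that passes has $\|f-c_f\|^2\le\Gamma^3(\alpha_{h+1})$. ∎

### A.5 Proof of Lemma 2

The kernels take values in $[-1,1]$, so $X_t(k)^2\le|k|(s_t,a_t,p_t)$. Lemma 5 with rate $1/4$ gives, for every kernel,
$$\mathsf Ek(s,a,a^\circ)\le\tfrac12\mathsf E|k(s,a,a^\circ)|+O(\beta).$$
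For $k=\psi(-Df)$, this rearranges to $\mathsf E(Df)_-^2\le3\,\mathsf E(Df)_+^2+O(\beta)$, which gives the first claim. For $k=g(s,a^\circ)-g(s,a)$, use $|k|\le g(s,a^\circ)+g(s,a)$ and rearrange to obtain the second. ∎

### A.6 Proof of Lemma 3

Put $\eta=\gamma/100$. Let $a_i$ be the expert's action at $x_i$ in batch 5. These actions are used only in the analysis. For $n<t\le2n$, let $\widehat{\mathsf E}^t$ be the average over the first $t$ pairs $(x_i,a_i)$. We invoke (7), (8) and Lemma 4 fewer than thirty times, each with failure probability $\delta/(100H)$. All the function families involved are fixed before batches 4 and 5 are drawn.

**Step 1: A feasible rule for each mixture.** Fix $\bar f=\sum_{f\in\mathcal F}\nu_ff$, where $\nu$ is a probability vector. At index $i$, draw $a^\circ\sim\pi^\circ(\cdot|x_i)$. If $\bar f(x_i,a^\circ)>\bar f(x_i,a_i)$, play $a^\circ$ with probability $\eta$. In all other cases play $a_i$. Averaging over indices with the same state defines a decision rule $p$ and leaves the sums in (1) and (2) unchanged.

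By (8) and Lemma 2, every $g\in\mathcal G$ satisfies
$$\begin{aligned}\frac1t\sum_ig(x_i,p)&\le\widehat{\mathsf E}^tg(s,a)+\eta\,\widehat{\mathsf E}^tg(s,a^\circ)\\&\le(1+7\eta)\,\mathsf Eg(s,a)+O(\beta/\gamma)\\&\le(1+10\eta)\,\widehat{\mathsf E}_4g+O(\beta/\gamma).\end{aligned}$$
So $p$ satisfies (2) for a large absolute constant $C_1$ that does not depend on $C_0$. The smallest $\xi$ for which $p$ satisfies (1) with $\bar f$ in place of $f$ is
$$(\widehat{\mathsf E}^t-\widehat{\mathsf E}_4)D\bar f-\eta\,\widehat{\mathsf E}^t(D\bar f)_+.\tag{10}$$

**Step 2: The optimal value of the program.** Put $e_f=f-[u_f]$ and $\bar e=\sum_f\nu_fe_f$. Convexity gives $\sum_f\nu_fu_f\in\mathcal U$, so we may define $\tilde u=[\sum_f\nu_fu_f]\in\mathcal Q_h^\rho$. Then
$$\|\bar f-\tilde u-\bar e\|_\infty\le2\bar\rho.$$

We first treat $\bar e$. Lemma 1 and (4) give $\|e_f\|^2=O(\beta/\gamma^2)$. Since $e_f^2\in\mathcal G$, Lemma 2 gives $\mathsf E(De_f)^2=O(\beta/\gamma^2)$. Apply (7) to $De_f$ with $\zeta=\eta$, and to $(De_f)^2$ with $\zeta=1/4$. By linearity and Jensen's inequality, for every $\nu$,
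$$|(\widehat{\mathsf E}^t-\widehat{\mathsf E}_4)D\bar e|=O(\beta/\gamma),\qquad\widehat{\mathsf E}^t(D\bar e)^2=O(\beta/\gamma^2).\tag{11}$$

Next we treat $\tilde u$. Apply (7) with $\zeta=\eta/64$, then Lemma 2, then (8) with $\zeta=1/4$. Simultaneously for all $\tilde u\in\mathcal Q_h^\rho$,
$$\begin{aligned}(\widehat{\mathsf E}^t-\widehat{\mathsf E}_4)D\tilde u&\le\frac\eta{32}\mathsf E(D\tilde u)^2+O(\beta/\gamma)\\&\le\frac\eta8\mathsf E(D\tilde u)_+^2+O(\beta/\gamma)\\&\le\frac\eta4\widehat{\mathsf E}^t(D\tilde u)_+^2+O(\beta/\gamma).\end{aligned}\tag{12}$$
Because $|D\bar f|\le1$, we have pointwise
$$(D\tilde u)_+^2\le3(D\bar f)_++3(D\bar e)^2+48\bar\rho^2.$$
Combining this with (11) and (12) shows that (10) is at most $O(\beta/\gamma)$ for every $\nu$.

The rules satisfying (2) form a nonempty polytope. The shortfall in (1) is affine in the rule and linear in $\nu$. By the minimax theorem, the program for $\{x_1,\dots,x_t\}$ has optimal value at most $O(\beta/\gamma)$. This holds for every $n<t\le2n$.

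**Step 3: From the sample to a fresh state.** We use the two-martingale argument of [26]. Condition on batches 1–4, and write $p^t=p[x_1,\dots,x_t]$. For a fixed function $\varphi(s,a)$, put
$$Y_t=\varphi(x_t,p^t),\qquad\bar Y_t=\frac1t\sum_{i\le t}\varphi(x_i,p^t).$$
Let $\operatorname{avg}$ denote the average over $n<t\le2n$. By the definition of $\pi_h$,
$$\operatorname{avg}\,\mathbb E[Y_t\mid x_1,\dots,x_{t-1}]=\mathsf E\varphi(s,\pi_h).$$
Let $\mathcal H_t$ be generated by the multiset $\{x_1,\dots,x_t\}$ and by $x_{t+1},\dots,x_{2n}$. These σ-fields increase as $t$ decreases, and $Y_t$ is $\mathcal H_{t-1}$-measurable. Exchangeability gives $\mathbb E[Y_t\mid\mathcal H_t]=\bar Y_t$.

Take $\varphi=g\in\mathcal G$, so that $Y_t^2\le Y_t$. Applying Lemma 4 in each direction of time gives
$$\mathsf Eg(s,\pi_h)\le(1+2\eta)(1+\eta)\operatorname{avg}\bar Y_t+O(\beta/\gamma).$$
Now use (2), then (8) on batch 4. Since $(1+2\eta)(1+\eta)^2(1+\gamma/4)\le1+\gamma$, this proves (5). Step 2 was not used here, so the constant does not depend on $C_0$.

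Finally, take $\varphi(s,a)=f^*(s,a)-f^*(s,\pi^\circ)$ and define
$$W_h=\big(\mathsf E\varphi-\widehat{\mathsf E}_4\varphi\big)+\operatorname{avg}(\bar Y_t-Y_t)+\big(\operatorname{avg}Y_t-\mathsf E\varphi(s,\pi_h)\big).$$
This variable is defined whether or not the events above occur. Each of its three terms is an average of $n$ martingale differences bounded by $2$, in its own filtration. So $W_h$ has conditional mean zero and $|W_h|\le6$. Hoeffding's lemma and Hölder's inequality give the exponential moment bound. Moreover,
$$\mathsf E\big[f^*(s,a)-f^*(s,\pi_h)\big]=W_h+\operatorname{avg}\big(\widehat{\mathsf E}_4\varphi-\bar Y_t\big).$$
Since $f^*\in\mathcal F$, constraint (1) and Step 2 bound the last term by $O(\beta/\gamma)$. This proves (6). ∎

### A.7 Technical Lemmas

**Lemma 4 (Freedman-type inequality).** *Let $(X_t)$ be adapted with $|X_t|\le b$, and let $0<\eta\le1/b$. With probability at least $1-2\delta$, for all $T$,*
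$$\Big|\sum_{t\le T}(X_t-\mathbb E_{t-1}X_t)\Big|\le\eta\sum_{t\le T}\mathbb E_{t-1}X_t^2+\frac{\log(1/\delta)}\eta.$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_{t\le T}\big(\eta X_t-\eta\mathbb E_{t-1}X_t-\eta^2\mathbb E_{t-1}X_t^2\big)$ is a supermartingale. Apply Ville's inequality, and repeat with $-X_t$. ∎

**Lemma 5 (Multiplicative weights).** *Run multiplicative weights on a finite set $J$, with rate $\eta\le1/2$ and adapted gains in $[-1,1]$. Suppose $\sum_jw_t(j)X_t(j)\le0$ for all $t$. With probability at least $1-\delta$, for all $j\in J$,*
$$\sum_{t\le n}\mathbb E_{t-1}X_t(j)\le2\eta\sum_{t\le n}\mathbb E_{t-1}X_t(j)^2+\frac{\log(|J|^2/\delta)}\eta.$$

*Proof.* The total weight never increases, so $w_{n+1}(j)\le|J|$. For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Hence
$$w_{T+1}(j)^{-1}\exp\sum_{t\le T}\big(\eta\,\mathbb E_{t-1}X_t(j)-2\eta^2\,\mathbb E_{t-1}X_t(j)^2\big)$$
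is a supermartingale that starts at $1$. By Markov's inequality and a union bound, its value at $T=n$ is at most $|J|/\delta$ for all $j$, with probability at least $1-\delta$. Take logarithms. ∎

**Lemma 6 (A bound on the eluder coefficient).** *Suppose there are finitely many maps $p_j(\pi)\in[0,q_j]$ and $e_j(Q,r)\in[0,B]$, with $q_j>0$ and $\sum_jq_j\le C$. Suppose that for all $Q\in\mathcal Q$ and $r\in\mathcal R$,*
$$\mathcal E(Q,r;\pi)\ge\sum_jp_j(\pi)e_j(Q,r)^2\quad\text{for every }\pi,$$
$$Q_1(s_1,\pi)-V_r^\pi\le\sum_jp_j(\pi)e_j(Q,r)\quad\text{for every }\pi\text{ greedy for }Q.$$
*Then $d_{\rm GEC}(0)\le2C(B+\log K)$.*

*Proof.* Write $p_j^k=p_j(\pi^k)$, $e_j^k=e_j(Q^k,r^k)$ and $S_j^k=\sum_{i<k}p_j^i$.

The terms $p_j^ke_j^k$ with $S_j^k<q_j$ sum to at most $2BC$. Each summand on the left of Assumption 4 is also at most $H$. So these terms contribute at most $\min\{2BC,HK\}\le\sqrt{2BCHK}$.

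For the remaining terms,
$$p_j^ke_j^k\le\frac\mu2S_j^k(e_j^k)^2+\frac{(p_j^k)^2}{2\mu S_j^k}.$$
The first parts sum to at most $\frac\mu2\sum_k\sum_{i<k}\mathcal E(Q^k,r^k;\pi^i)$. For the second parts, $x\le2\log(1+x)$ on $[0,1]$ gives
$$\sum_{k:\,S_j^k\ge q_j}\frac{(p_j^k)^2}{S_j^k}\le2q_j\sum_{k:\,S_j^k\ge q_j}\log\frac{S_j^{k+1}}{S_j^k}\le2q_j\log K.$$
Summing over $j$ completes the proof. ∎
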